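# Spectral Haar-Fisz method for minimax estimation of large volatility matrices with frequent low-rank breaks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider sequential estimation, over $T$ days, of a $p\times p$ volatility matrix which may be dense, arbitrarily ill-conditioned, and subject to breaks far more often than once every $p$ days. Our estimator soft-thresholds the spectra of matrix Fisz ratios. It is positive definite and costs $O(Tp^2)$ operations. Errors are measured by the absolute log-eigenvalues of the estimate relative to the truth, truncated at one. For conditionally sub-Gaussian returns with a density and arbitrary predictable volatility, we prove an oracle inequality in which a break is charged according to its rank. Suppose further that the volatility is non-random and $p\ge\max(4,\log T)$. If the breaks have total rank $R$, the mean squared error per day and direction is at most of order $\rho\log(e/\rho)$, where $\rho=\min\{1,(p+R)/T\}$. This is minimax among estimators that do not see the future, while the best rolling window can have error of order $\rho^{1/2}$. At a given date, the estimator is rate-minimax simultaneously for all profiles of direction-specific window lengths and all symmetric norms of the errors. A computationally inefficient variant attains these rates for independent returns with bounded kurtosis.

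## 1 Introduction

Portfolio allocation calls for an estimate of the current volatility matrix which is positive definite, reacts to change, and otherwise stays put. These requirements conflict. Kernel smoothers (Herzel et al., 2006) preserve nonnegative definiteness by applying one bandwidth to the entire matrix. Härdle et al. (2003) select the window from the data, but it remains common to all assets. Fryzlewicz (2010, 2013) lets each entry have its own intervals of constancy, by thresholding variance-stabilised Haar coefficients of the product returns. Positive definiteness then has to be recovered by further thresholding. The theory in Fryzlewicz (2010) concerns Gaussian returns and sparse matrices, and its error bounds depend on the length of an interval over which every entry is constant.

Long intervals of constancy also underlie the later change-point literature. Wang et al. (2021) locate breaks in a dense matrix of bounded norm when they are of order $p\log T$ days apart, and show that a spacing of order $p$ is necessary. Lin and Poignard (2026) analyse a positive definite fused lasso estimator, assuming bounded eigenvalues and $O(\log T)$ breaks. Chau and von Sachs (2021) construct wavelet estimators which are positive definite and equivariant under linear changes of coordinates. Their rates are for linear thresholding of smooth curves in fixed dimension.

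In a large market, however, the matrix is never constant for long. If each of 500 assets changes its behaviour once in ten years, there is a break every week. Such breaks are too close together to be located, but each affects only one or two directions, however large it is. The aims of this work are as follows.

- To construct a positive definite estimator which gives different directions different windows, without being told the directions.
- To prove an oracle inequality for it with no condition on sparsity, eigenvalues, or the sizes and spacing of the breaks. The returns are assumed conditionally sub-Gaussian, and the loss is truncated in each direction.
- To show that its rates are minimax, including logarithmic factors, when $p\ge\max(4,\log T)$, both on average over time and at the current date.
- To bound the total rank of its revisions, and to extend the method to heavy-tailed returns and to sparse matrices with $p>T$.

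We are not aware of earlier minimax results for covariance paths in terms of the ranks of their breaks. Several ingredients have precedents. Our coarse-to-fine recursion is a matrix relative of the rules of Lepski (1990) and Goldenshluger and Nemirovski (1997). In the scalar case, the superiority of thresholding over linear smoothing is due to Donoho and Johnstone (1998), and Baby and Wang (2019) give a sequential version. Correcting a matrix only in the directions in which it has drifted too far is a computational device in interior point methods (Jiang et al., 2020). What is new in our analysis is that we count the eigenvalues of the error which exceed each level. This count is unaffected by the size of a low-rank break.

Section 2 describes the model and two obstacles to adaptation. Section 3 contains the estimator and the main results. Section 4 discusses its use in portfolio allocation. All proofs are in the Appendix.

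## 2 Motivation

### 2.1 The multivariate model

We observe returns $X_1,\dots,X_T\in\mathbb R^p$, $T\ge3$, adapted to a filtration $(\mathcal F_t)$.

**Assumption 2.1** *Given $\mathcal F_{t-1}$, the vector $X_t$ has a density and a finite second moment matrix $\Sigma_t$. For a constant $K$ and all $v\neq0$,*
$$\mathbb E\left[\exp\left\{\frac{(v^\top X_t)^2}{K^2\,v^\top\Sigma_tv}\right\}\,\Big|\,\mathcal F_{t-1}\right]\le2 .$$

Conditionally Gaussian returns satisfy this with $K=2$. The volatility matrix $\Sigma_t$ may be non-random, as in Fryzlewicz (2010), or depend on past returns, as in multivariate GARCH models.

For positive definite $A$ and $B$, let
$$e_1(A,B)\ge\dots\ge e_p(A,B)$$
be the absolute values of the logarithms of the eigenvalues of $B^{-1}A$. They are symmetric in $A$ and $B$ and do not depend on the coordinates. If $e_{r+1}(A,B)\le x$, then $A$ and $B$ assign the same variance, up to a factor $e^{x}$, to every portfolio in a subspace of codimension $r$. Our loss is
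$$L(A,B)=\sum_{k=1}^p\{e_k(A,B)\wedge1\}^2 .$$
When $e_1$ is bounded, $L$ is of the same order as Stein's loss and as $\|B^{-1/2}AB^{-1/2}-I\|_F^2$. Some truncation is unavoidable, since a jump of arbitrary size cannot be forecast. We write $\mathrm{KL}(A,B)$ for the Kullback-Leibler divergence of $N(0,A)$ from $N(0,B)$.

The *total rank* of a path is
$$R=\sum_{t=2}^T\operatorname{rank}(\Sigma_t-\Sigma_{t-1}).$$
A change in the variance of one factor has rank one. A change in one entry, in all the covariances of one asset, or in all the loadings on one factor has rank at most two.

### 2.2 Two obstacles to adaptation

It is natural to ask that each entry be estimated at the rate permitted by its own most recent break. A nonnegative definite estimator cannot do this uniformly, even for three assets.

**Proposition 2.1** *Let $p=3$ and let the $X_t\sim N(0,\Sigma_t)$ be independent. Let $n_{il}$ be the number of days for which entry $(i,l)$ has held its value at time $T$. Every nonnegative definite estimator $\tilde\Sigma$ satisfies*
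$$\sup\ \mathbb E\max_{i,l}\,n_{il}^{1/2}\,|(\tilde\Sigma-\Sigma_T)_{il}|\ge cT^{1/4},$$
*where the supremum is over non-random paths with entries bounded by 2, and $c>0$ is absolute.*

The order $T^{1/4}$ is already attained by a fixed window of $\lceil T^{1/2}\rceil$ days. The proof uses two nearly collinear assets.

The opposite approach, a single window for the whole matrix, fails when breaks are frequent. Let $S_{t,n}$ be the average of $X_sX_s^\top$ over $t-n<s\le t$. A zero eigenvalue contributes 1 to $L$.

**Proposition 2.2** *There are absolute constants $c,C>0$ with the following property. If $p\ge C\log T$ and $g$ is an integer with $C\le g\le p$, there is a non-random path with one rank-one break every $g$ days for which, with independent Gaussian returns and probability at least $1/2$,*
$$L(S_{t,n},\Sigma_t)\ge c\,p\,g^{-1/2}\qquad\text{for all }1\le n\le t\le T.$$

The bound thus applies to windows chosen in hindsight. For $T\ge pg$, our estimator will have average loss of order at most $p\,g^{-1}\log g$ on the same path.

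## 3 Spectral Haar-Fisz estimation of the volatility matrix

### 3.1 The estimator and its oracle inequality

Put
$$d=p+\log T,\qquad m_0=\lceil C_0d\rceil,\qquad m_j=2^jm_0,\qquad \varepsilon_j=2^{-j/2},$$
where $C_0\ge1$ is a sufficiently large constant depending only on $K$. From now on, $c$ and $C$ are positive constants depending only on $K$ and $C_0$, unless stated otherwise.

For $t\le m_0$, set $\hat\Sigma_t=I$. For $t>m_0$, let $J=J(t)$ be the largest integer with $m_J<t$, and proceed as follows.

1. For $j=0,\dots,J$, let $I_j(t)=(u,u+m_j]$ be the last completed block of length $m_j$. That is, $u$ is the multiple of $m_j$ with $u+m_j<t\le u+2m_j$. Compute the *pilot estimate*
$$S_j=m_j^{-1}\sum_{s\in I_j(t)}X_sX_s^\top .$$

2. Set $B_J=S_J$. For $j=J-1,\dots,0$, take the spectral decomposition
$$B_{j+1}^{-1/2}S_jB_{j+1}^{-1/2}=\sum_k\lambda_kw_kw_k^\top,$$
soft-threshold the log-eigenvalues,
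$$\theta_k=\operatorname{sign}(\log\lambda_k)\max(|\log\lambda_k|-6\varepsilon_j,\,0),$$
and put
$$B_j=B_{j+1}^{1/2}\Big(\sum_ke^{\theta_k}w_kw_k^\top\Big)B_{j+1}^{1/2}.$$

3. Set $\hat\Sigma_t=B_0$.

The matrix Fisz ratio $(S_j+B_{j+1})^{-1}(S_j-B_{j+1})$ has eigenvalues $\tanh(\frac12\log\lambda_k)$. Step 2 therefore thresholds the spectrum of a Haar-type difference divided by the corresponding sum. As in the scalar Haar-Fisz method (Fryzlewicz et al., 2006), this division makes the threshold free of the unknown volatility. The coarse estimate is corrected only in those directions in which the more recent data contradict it.

The estimator is positive definite and uses only $X_1,\dots,X_{t-1}$. For $t>m_0$ and invertible $Q$, replacing each $X_s$ by $QX_s$ replaces $\hat\Sigma_t$ by $Q\hat\Sigma_tQ^\top$. Level $j$ is recomputed once every $m_j$ days, so the entire path needs at most $2T/m_0$ applications of step 2. The total cost is $O(Tp^2)$, counting $O(p^3)$ for a spectral decomposition.

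**Theorem 3.1** *(Oracle inequality.) Under Assumption 2.1, for every predictable sequence of positive definite matrices $A_1,\dots,A_T$ and every $\delta\in(0,1]$,*
$$\begin{aligned}\mathbb E\sum_{t=1}^TL(\hat\Sigma_t,\Sigma_t)\le C\Big\{&\,\mathbb E\sum_{t=1}^T\mathrm{KL}(\Sigma_t,A_t)+pT\delta^2+dp\log(1+\delta^{-1})\\&+d\;\mathbb E\sum_{t=2}^T\sum_{k=1}^p\log\Big(1+\frac{e_k(A_t,A_{t-1})\wedge1}{\delta}\Big)\Big\}.\end{aligned}$$

Neither $(A_t)$ nor $\delta$ is an input to the algorithm. A break of rank $r$ in $(A_t)$ costs at most $Cdr\log(1+\delta^{-1})$, whatever its size. The true path need not be piecewise constant: it may differ from $(A_t)$ in every direction on every day, at the price of the first term.

To state the resulting rates, let $\mathcal C_0(R)$ be the class of non-random paths of total rank at most $R$. For $0<q\le1$, let $\mathcal C_q(\Omega)$ be the class of non-random paths with
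$$\sum_{t\ge2}\sum_k\{e_k(\Sigma_t,\Sigma_{t-1})\wedge1\}^q\le\Omega .$$
Write $\psi(x)=(x\wedge1)\log\{e/(x\wedge1)\}$.

**Theorem 3.2** *(Minimax rates.) Let $p\ge\max(4,\log T)$. The minimax value of $(pT)^{-1}\,\mathbb E\sum_tL(\tilde\Sigma_t,\Sigma_t)$ is of order*
$$\psi\Big(\frac{p+R}{T}\Big)\ \text{ over }\mathcal C_0(R),\qquad\quad \psi\Big(\frac pT\Big)+\Big(\frac\Omega T\wedge1\Big)^{2/(2+q)}\ \text{ over }\mathcal C_q(\Omega),$$
*with constants that may also depend on $q$. The upper bounds are attained by $\hat\Sigma_t$ under Assumption 2.1. The lower bounds hold for independent Gaussian returns and all positive definite estimators $\tilde\Sigma_t$ based on $X_1,\dots,X_t$.*

In particular, uniformly consistent estimation over $\mathcal C_0(R)$ is possible if and only if $p+R=o(T)$. When $p=o(T)$, it suffices that the average gap between rank-one breaks tends to infinity, however slowly in relation to $p$. We do not know whether estimators which also see future data can avoid the logarithm over $\mathcal C_0(R)$.

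### 3.2 Estimation at the current time

We now take $\Sigma_t$ to be non-random and describe the error on each individual day. For $1\le n<t$, let $\omega_k(t,n)$ be the smallest $x\ge0$ for which some subspace $V$ of codimension at most $k-1$ satisfies
$$e^{-x}\le\frac{v^\top\Sigma_sv}{v^\top\Sigma_tv}\le e^{x}\qquad\text{for all }v\in V\setminus\{0\}\text{ and }t-n\le s\le t. \tag{1}$$
Thus $\omega_k(t,n)$ is the drift over the last $n$ days once the worst $k-1$ directions have been set aside. Balancing bias and variance separately for each $k$ gives the oracle errors
$$b_k(t)=1\wedge\min_{1\le n<t}\big\{\omega_k(t,n)+(d/n)^{1/2}\big\},\qquad b_k(1)=1.$$

A norm on $\mathbb R^p$ is *symmetric* if it is invariant under permutations and sign changes. Symmetric norms of $(e_k(A,B))_k$ are exactly the unitarily invariant norms of $\log(B^{-1/2}AB^{-1/2})$.

**Theorem 3.3** *(Direction-wise adaptation.)*

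*(a) Under Assumption 2.1 with non-random $\Sigma_t$, the following holds with probability at least $1-T^{-1}$. For all $t\le T$ and all symmetric norms,*
$$\big\|\big(e_k(\hat\Sigma_t,\Sigma_t)\wedge1\big)_k\big\|\le C\,\big\|(b_k(t))_k\big\| . \tag{2}$$

*(b) Let $p\ge\max(4,\log T)$ and $1\le n_1\le\dots\le n_p<T$. Consider independent Gaussian returns and the class of paths with $\omega_k(T,n_k)=0$ for all $k$. For every symmetric norm, the minimax value of $\mathbb E\|(e_k(\tilde\Sigma,\Sigma_T)\wedge1)_k\|$ over positive definite estimators based on $X_1,\dots,X_T$ is of order*
$$\big\|\big(1\wedge(p/n_k)^{1/2}\big)_k\big\|,$$
*and $\hat\Sigma_T$ attains this order. The constants do not depend on the norm or on the $n_k$.*

For the maximum norm, (2) controls the relative operator-norm errors of both $\hat\Sigma_t$ and its inverse whenever $Cb_1(t)<1$. For other norms it remains informative when a break occurred yesterday. The Frobenius-type loss, for instance, is at most $C\sum_k(1\wedge d/n_k)$ on the class in (b). Each direction pays for its own window, and not for the shortest one.

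### 3.3 Alternative pilot estimates

Steps 2 and 3 accept any positive definite pilots. We give two substitutes for $S_j$.

*Median pilot.* Let $G=\lceil C_1d\rceil$ and $m_0=G\lceil C_1\kappa\rceil$, where $C_1$ is a large absolute constant and $\kappa$ is a bound on the kurtosis. Split $I_j(t)$ into $G$ equal groups, and let $M(v)$ be the lower median of the group averages of $(v^\top X_s)^2$. Choose a positive definite $P_j$ for which
$$e^{-\varepsilon_j/2}\,v^\top P_jv\le M(v)\le e^{\varepsilon_j/2}\,v^\top P_jv$$
holds on a subspace of the largest possible dimension. These conditions are semialgebraic, so a measurable choice exists. We do not have an efficient algorithm for it.

*Sparse pilot.* Given $c_0\ge1$ and $\gamma\in(0,1]$, redefine $d=(c_0/\gamma)^2\log(pT)$ and $m_0=\lceil C_0d\rceil$. Hard-threshold the entries of $S_j$ at $\gamma\varepsilon_j/(4c_0)$, as in Bickel and Levina (2008). Then raise all eigenvalues below $\gamma/2$ to $\gamma/2$, and call the result $P_j$.

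**Theorem 3.4** *Let $\Sigma_t$ be non-random and positive definite.*

*(a) Suppose only that the $X_t$ are independent, $\mathbb EX_tX_t^\top=\Sigma_t$, and $\mathbb E(v^\top X_t)^4\le\kappa(v^\top\Sigma_tv)^2$ for all $v$. With the median pilot, the upper bounds in Theorems 3.2 and 3.3 hold, with constants depending on $\kappa$ in place of $K$.*

*(b) Suppose that Assumption 2.1 holds, and that each $\Sigma_t$ has diagonal entries at most 1, at most $c_0$ non-zero entries per row, and eigenvalues at least $\gamma$. Let $n_k(t)$ be the largest $n<t$ such that $\Sigma_{t-n},\dots,\Sigma_t$ agree after deleting at most $k-1$ assets. With the sparse pilot, Theorem 3.3(a) holds with $b_k(t)=1\wedge\{d/n_k(t)\}^{1/2}$, where $d/0=\infty$.*

Part (b) allows $p$ to be much larger than $T$. For the maximum norm and fixed $\gamma$, it gives the rate $c_0\{\log(pT)/n_1(t)\}^{1/2}$ in relative error. This matches the order in Theorem 3.3 of Fryzlewicz (2010), without conditions on the sizes of the jumps or of the non-zero entries.

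## 4 Parameter choice and portfolio allocation

The estimator of Section 3.1 has one parameter, the shortest window $m_0$. It depends on $p$, $T$ and the tails of the returns, but not on the volatility path. We have not optimised $C_0$, and we make no numerical claims. With the pilots $S_j$, the method is informative only when $T$ is large compared with $p$. Theorem 3.2 shows that this is unavoidable without further structure.

Theorem 3.3 applies directly to Markowitz allocation. Given expected returns $\mu\ne0$, compare the portfolio proportional to $\hat\Sigma_t^{-1}\mu$ with the efficient portfolio having the same expected return. By the Kantorovich inequality, the ratio of their variances is at most $\cosh^2e_1(\hat\Sigma_t,\Sigma_t)$. On the event in Theorem 3.3(a), this is $1+O(b_1(t)^2)$ for all $\mu$ whenever $Cb_1(t)<1$.

One motivation of Fryzlewicz (2010) was that needless revisions of a volatility estimate generate trading costs. The total rank of our revisions exceeds $p+R$ by at most a logarithmic factor.

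**Proposition 4.1** *Under Assumption 2.1, with a path in $\mathcal C_0(R)$, the estimator of Section 3.1 satisfies*
$$\sum_{t=2}^T\operatorname{rank}(\hat\Sigma_t-\hat\Sigma_{t-1})\le C(p+R)\log\Big(e+\frac T{p+R}\Big)$$
*with probability at least $1-T^{-1}$. If $R=0$, then on the same event $\hat\Sigma_t$ changes only on the days $m_j+1$.*

## A Proofs

Write $\eta_j=\varepsilon_j/20$ and
$$N(A,B;x)=\#\{k:e_k(A,B)>x\}.$$
The restriction of the quadratic form $A$ to a subspace $V$ is denoted by $A|_V$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

**Lemma A.1** *Let $A,A',B$ be positive definite and $x,y\ge0$.*

*(i) $N(A,B;x+y)\le N(A,A';x)+N(A',B;y)$, and $N(A,B;0)=\operatorname{rank}(A-B)$.*

*(ii) If $e_1(A|_V,B|_V)\le x$, then $N(A,B;x)\le2\operatorname{codim}V$.*

*(iii) Let $f$ be nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$, with $f(1)=0$. The sum of $f$ over the eigenvalues of $B^{-1}A$ does not increase when both forms are restricted to a subspace.*

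*(iv) $D(A,B)=\sum_ke_k(A,B)$ satisfies the triangle inequality.*

*(v) $L(A,B)\le4L(A,A')+4L(A',B)$.*

**Proof.** By the Courant-Fischer theorem, the number of eigenvalues of $B^{-1}A$ above $e^x$ is the least codimension of a subspace on which $A\le e^xB$. Intersecting such subspaces, and then exchanging the roles of $A$ and $B$, gives (i). The same description gives (ii).

By interlacing, the eigenvalues of the restricted pair which exceed 1 are dominated in order by the largest original eigenvalues. Likewise, those below 1 dominate the smallest original ones. This gives (iii).

It also shows that the sum of the positive log-eigenvalues of $B^{-1}A$ equals $\max_V\log\{\det(A|_V)/\det(B|_V)\}$, where $V=\{0\}$ contributes 0. This expression is subadditive, and (iv) follows. Finally, (v) follows from (i) and $L(A,B)=\int_0^12xN(A,B;x)\,dx$. □

We also use a standard concentration bound. Let $Q_s$ be predictable matrices with $p_1$ rows and $Q_s\Sigma_sQ_s^\top\le4I$. For any $m$ consecutive days and $0<x\le1$,
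$$\mathbb P\Big(\Big\|\frac1m\sum_sQ_s(X_sX_s^\top-\Sigma_s)Q_s^\top\Big\|_{op}>x\Big)\le2\cdot9^{p_1}e^{-cmx^2}, \tag{3}$$
where $c$ depends only on $K$. Indeed, for a fixed unit vector the summands are conditionally sub-exponential martingale differences. Bernstein's inequality and a $1/4$-net then give (3), as in Vershynin (2018, Section 4.6). We take $C_0$ so large that the right-hand side is at most $T^{-3}$ for $p_1\le p$, $m=m_j$ and $x=\eta_j$.

**Proof of Proposition 2.1.** Let $m=\lceil T^{1/2}\rceil$ and $\theta=c_1m^{-1/2}$, with $c_1$ small. Take $X_t=(F+U,\,F-U,\,W)$, where $F$ is independent of $(U,W)$ and $\operatorname{Cov}(U,W)=\theta^{1/2}$ throughout.

Initially, the variances of $(F,U,W)$ are $(1,2\theta,1)$. On the last $m$ days they are $(1-6\theta,8\theta,1/4)$ in model $P$ and $(1+6\theta,8\theta,1/4)$ in model $Q$. All these covariance matrices are positive definite. The divergence between the models is $O(m\theta^2)$, so their total variation distance is at most $1/2$ for small $c_1$.

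Entries $(1,1)$, $(2,2)$, $(1,3)$ and $(2,3)$ never change under $P$, and entry $(1,2)$ never changes under $Q$. Let $E_P$ be the event that the first four are estimated within $\theta/10$ of their values under $P$, and that $\tilde\Sigma_{33}\le0.35$. Let $E_Q$ be the event that $|\tilde\Sigma_{12}-(1-2\theta)|\le\theta/10$.

On $E_P\cap E_Q$, the estimate gives $U$ a variance of at most $2.1\theta$, and a covariance with $W$ of at least $0.9\theta^{1/2}$. Since $2.1\times0.35<0.81$, this contradicts nonnegative definiteness. Hence $P(E_P^c)+Q(E_Q^c)\ge1/2$. On each of these complements, the loss in the corresponding model is at least $\min(T^{1/2}\theta,m^{1/2})/10\ge cT^{1/4}$. □

**Proof of Proposition 2.2.** Let $\Sigma_t$ be diagonal with entries in $\{1,2\}$. On day $ig$, switch the value of coordinate $i$ modulo $p$. Fix $(t,n)$ and write $S=S_{t,n}$. Each probability bound below fails with probability at most $Ce^{-cp}$, so a union bound covers all pairs $(t,n)$.

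Suppose first that $n\ge pg^{1/2}$. At least $p/(4g^{1/2})$ coordinates switched during the last $pg^{1/2}/2$ days. Each of them spent at least a fifth of the window at its other value, because its earlier stretches alternate and have equal lengths, apart from the earliest. Therefore $N(\mathbb ES,\Sigma_t;0.1)\ge p/(4g^{1/2})$. Since $g$ is large, (3) gives $e_1(S,\mathbb ES)\le0.05$, and Lemma A.1(i) gives the claim.

If $n\le p/2$, then $S$ has at least $p/2$ zero eigenvalues.

Finally, let $p/2<n<pg^{1/2}$. At least half of the coordinates do not switch within the window. Take $2l$ of them, where $l=\lfloor c'p\rfloor$ and $c'$ is small, and let $W$ be their standardised sample covariance matrix. By (3), $\|W-I\|_{op}\le1/2$. Lemma A.1(iii), extended to singular $S$ by continuity, gives $L(S,\Sigma_t)\ge c\|W-I\|_F^2$. Condition on the first $l$ coordinates. When their block of $W$ is at least $I/2$, the squared Frobenius norm of the off-diagonal block stochastically dominates $\chi^2_{l^2}/(2n)$. Thus $L(S,\Sigma_t)\ge cp^2/n\ge cpg^{-1/2}$. □

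The next lemma is deterministic.

**Lemma A.2** *Run step 2 on any positive definite $S_0,\dots,S_J$. Let $A$ be positive definite and put $\nu_j=N(S_j,A;\varepsilon_j)$. Then $\operatorname{rank}(B_j-B_{j+1})\le\nu_j+\nu_{j+1}$. Moreover, for all $J'\le J$ and $l\le p$,*
$$L(B_0,A)\le C\Big(p\varepsilon_{J'}^2+\sum_{j\le J'}\varepsilon_j^2\nu_j\Big), \tag{4}$$
$$\sum_{k\le l}\{e_k(B_0,A)\wedge1\}\le C\Big(l\varepsilon_J+\sum_{j\le J}\varepsilon_j\min(l,\nu_j)\Big). \tag{5}$$

**Proof.** The forms $B_{j+1}$, $S_j$ and $B_j$ are diagonal in a common basis. In that basis we see that
$$e_1(B_j,S_j)\le6\varepsilon_j,\qquad \operatorname{rank}(B_j-B_{j+1})=N(B_{j+1},S_j;6\varepsilon_j).$$
The first inequality also holds for $j=J$. Since $6\varepsilon_{j+1}+\varepsilon_{j+1}+\varepsilon_j\le6\varepsilon_j$, Lemma A.1(i) along the chain $B_{j+1},S_{j+1},A,S_j$ gives the rank bound. Along the chain $B_0,B_j,S_j,A$, it then gives
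$$N(B_0,A;7\varepsilon_j)\le\sum_{i<j}(\nu_i+\nu_{i+1})+\nu_j\le2\sum_{i\le j}\nu_i .$$
So at most $2\sum_{i\le j}\min(l,\nu_i)$ indices $k\le l$ have $e_k(B_0,A)>7\varepsilon_j$.

For $x\ge0$ and $\alpha\in\{1,2\}$, considering the smallest $j$ with $x>7\varepsilon_j$ shows that
$$(x\wedge1)^\alpha\le(7\varepsilon_{J'})^\alpha+\sum_{j\le J'}(10\varepsilon_j)^\alpha\,\mathbb I(x>7\varepsilon_j).$$
Apply this to $x=e_k(B_0,A)$, sum over $k\le l$, and use $\sum_{j\ge i}\varepsilon_j^\alpha\le4\varepsilon_i^\alpha$. The choice $\alpha=2$, $l=p$ gives (4), and $\alpha=1$, $J'=J$ gives (5). □

We next find a large subspace on which a path hardly moves, without looking ahead.

**Lemma A.3** *Let $A_1,\dots,A_n$ be positive definite and $\eta>0$. There are subspaces $\mathbb R^p=V_1\supseteq\dots\supseteq V_n$, with $V_s$ a measurable function of $A_1,\dots,A_s$, such that $e_1(A_s|_{V_s},A_1|_{V_s})\le\eta$ and*
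$$\operatorname{codim}V_n\le\sum_{s=2}^n\sum_k\min\{1,e_k(A_s,A_{s-1})/\eta\}.$$

**Proof.** Let $U_s$ be the span of the eigenvectors of $A_{s-1}^{-1}A_s$ whose log-eigenvalues lie in $[-\eta,\eta]$. Let $a_s$ be the sum of the absolute values of these log-eigenvalues, and put $V'=V_{s-1}\cap U_s$. Let $V_s$ be the span of the generalised eigenvectors of $(A_s|_{V'},A_1|_{V'})$ with log-eigenvalues in $[-\eta,\eta]$, and put $k_s=\dim V'-\dim V_s$.

Write $\Phi_s=D(A_s|_{V_s},A_1|_{V_s})$. By Lemma A.1(iii) and (iv),
$$\Phi_s+\eta k_s\le D(A_s|_{V'},A_1|_{V'})\le\Phi_{s-1}+a_s .$$
Since $\Phi_1=0$ and $\Phi_n\ge0$, we get $\sum_sk_s\le\sum_sa_s/\eta$. The claim follows from $\operatorname{codim}V_n\le\sum_s(\operatorname{codim}U_s+k_s)$. □

For a predictable sequence $(A_s)$, put
$$H_s(\eta)=\sum_k|\lambda_k-1|\,\mathbb I(|\lambda_k-1|>\eta),$$
where the $\lambda_k$ are the eigenvalues of $A_s^{-1}\Sigma_s$.

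**Lemma A.4** *Let Assumption 2.1 hold. Write $I_j(t)=(u,u+m]$, $m=m_j$ and $\eta=\eta_j$. Then*
$$\mathbb EN(S_j,A_t;\varepsilon_j)\le\frac p{T^3}+C\,\mathbb E\Big[\sum_{s=u+2}^t\sum_k\min\Big\{1,\frac{e_k(A_s,A_{s-1})}\eta\Big\}+\frac1{m\eta}\sum_{s\in I_j(t)}H_s(\eta)\Big].$$

**Proof.** We may assume that the right-hand side is finite. After an $\mathcal F_u$-measurable change of coordinates, $A_{u+1}=I$. Lemma A.3, applied to $A_{u+1},\dots,A_t$, gives predictable subspaces $V_{u+1}\supseteq\dots\supseteq V_t$.

For $s\in I_j(t)$, let $(\mu,w)$ run over the eigenvalues and orthonormal eigenvectors of $\Sigma_s|_{V_s}$, and put
$$h_s=\sum_\mu|\mu-1|\,\mathbb I(|\mu-1|>4\eta).$$
On $V_s$, the form $A_s$ is within a factor $e^\eta$ of $I$. So each $\mu$ is within this factor of the corresponding eigenvalue $\mu'$ of the pair $(\Sigma_s|_{V_s},A_s|_{V_s})$. Since $\eta\le1/20$, the inequality $|\mu-1|>4\eta$ implies $|\mu'-1|\ge|\mu-1|/2>\eta$. Lemma A.1(iii) now gives $h_s\le2H_s(\eta)$.

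Let $Y_s$ and $Z_s$ be the orthogonal projections of $X_s$ onto the spans of the $w$ with $\mu\le4$ and $\mu>4$, respectively. With $\operatorname{av}$ denoting the average over the block, define
$$\begin{aligned}M_1&=\operatorname{av}\Big(Y_sY_s^\top-\sum_{\mu\le4}\mu ww^\top\Big),\\ M_2&=\operatorname{av}\sum_{|\mu-1|\le4\eta}(\mu-1)ww^\top,\\ M_3&=\operatorname{av}\,(Y_sZ_s^\top+Z_sY_s^\top),\\ M_4&=\operatorname{av}\Big(Z_sZ_s^\top-\sum_{\mu>4}ww^\top+\sum_{\mu\le4,\ |\mu-1|>4\eta}(\mu-1)ww^\top\Big).\end{aligned}$$
Because $V_t\subseteq V_s$, the forms $S_j-I$ and $M_1+M_2+M_3+M_4$ agree on $V_t$.

By (3), $\|M_1\|_{op}\le\eta$ with probability at least $1-T^{-3}$. Clearly $\|M_2\|_{op}\le4\eta$. Since $\mu+1\le2(\mu-1)$ for $\mu>4$, we have $\mathbb E\|M_4\|_*\le2\operatorname{av}\mathbb Eh_s$.

The summands of $M_3$ are martingale differences, as $Y_s$ and $Z_s$ are projections onto different spectral subspaces. Assumption 2.1 and the Cauchy-Schwarz inequality give
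$$\mathbb E(|Y_s|^2|Z_s|^2\mid\mathcal F_{s-1})\le C\Big(\sum_{\mu\le4}\mu\Big)\Big(\sum_{\mu>4}\mu\Big)\le Cph_s .$$
Hence $\mathbb E\|M_3\|_F^2\le C(p/m)\operatorname{av}\mathbb Eh_s\le C\eta^2\operatorname{av}\mathbb Eh_s$.

Let $W$ consist of the vectors in $V_t$ orthogonal to all eigenvectors of $M_3$ and $M_4$ whose eigenvalues exceed $\eta$ in modulus. Then
$$\operatorname{codim}W\le\operatorname{codim}V_t+\|M_3\|_F^2/\eta^2+\|M_4\|_*/\eta .$$
If $\|M_1\|_{op}\le\eta$, then $|v^\top(S_j-I)v|\le7\eta|v|^2$ on $W$. It follows that
$$e_1(S_j|_W,A_t|_W)\le-\log(1-7\eta)+\eta\le\varepsilon_j .$$
Apply Lemma A.1(ii) on this event, use $N\le p$ on its complement, and take expectations. □

**Proof of Theorem 3.1.** For $\lambda>0$, both $1\wedge\log^2\lambda$ and $|\lambda-1|\wedge|\lambda-1|^2$ are at most $C(\lambda-1-\log\lambda)$. By the first bound and Lemma A.1(v), it suffices to control $\mathbb E\sum_tL(\hat\Sigma_t,A_t)$.

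Let $J_\delta$ be the largest $j$ with $\varepsilon_j\ge\delta$. For $t>m_0$, apply (4) with $A=A_t$ and $J'=\min\{J(t),J_\delta\}$. Then $\varepsilon_{J'}^2\le2\max(\delta^2,m_0/t)$. The first term of (4), together with the loss on the first $m_0$ days, therefore contributes at most
$$Cp\sum_{t\le T}\max\{\delta^2,1\wedge(m_0/t)\}\le C\{pT\delta^2+dp\log(1+\delta^{-1})\}.$$

It remains to multiply the bound of Lemma A.4 by $\varepsilon_j^2$ and sum over $t$ and $j\le J'$. The terms $p/T^3$ contribute at most $2p$.

At level $j$, the jump on day $s$ appears for at most $2m_j$ values of $t$, and $\varepsilon_j^2m_j=m_0$. So, with $x=e_k(A_s,A_{s-1})\wedge1$, each pair $(s,k)$ contributes at most
$$Cm_0\sum_{j\le J_\delta}\min(1,x/\varepsilon_j)\le Cd\log(1+x/\delta).$$

Finally, day $s$ belongs to $I_j(t)$ for at most $m_j$ values of $t$. Its total contribution through $H_s$ is thus at most
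$$C\sum_j\varepsilon_jH_s(\eta_j)=C\sum_k|\lambda_k-1|\sum_{j:\,\eta_j<|\lambda_k-1|}\varepsilon_j\le C\sum_k\big(|\lambda_k-1|\wedge|\lambda_k-1|^2\big)\le C\,\mathrm{KL}(\Sigma_s,A_s).$$
Taking expectations completes the proof. □

All our minimax lower bounds come from one construction. Let $p\ge4$, $a=\lfloor p/4\rfloor$ and $p'=p-a$. Let
$$X_s=(F_s,\ \Theta_sF_s+G_s),$$
where $F_s\in\mathbb R^{p'}$ and $G_s\in\mathbb R^a$ are independent standard Gaussian vectors. Each row of $\Theta_s$ is redrawn at prescribed times. All draws, including the initial ones, are independent $N(0,\delta^2I/p)$, where $0<\delta\le1$.

**Lemma A.5** *Suppose that on day $t$ each of $k\ge1$ given rows has held its current value for at most $n\le t$ days. Every positive definite estimator $\tilde\Sigma$ based on $X_1,\dots,X_t$ satisfies*
$$e_{\lceil k/2\rceil}(\tilde\Sigma,\Sigma_t)\wedge1\ge c\min\{\delta,(p/n)^{1/2}\}$$
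*with probability at least $0.8$ under this prior.*

**Proof.** For a positive definite matrix $M$, partitioned like $X_s$, let $\beta(M)=M_{21}M_{11}^{-1}$. Write $s_i(\cdot)$ for the $i$th largest singular value. We claim that
$$s_i(\beta(\tilde\Sigma)-\Theta_t)\le5e_i(\tilde\Sigma,\Sigma_t)\qquad\text{whenever }x=e_i(\tilde\Sigma,\Sigma_t)\le1. \tag{6}$$
The change of coordinates $(f,y)\mapsto(f,y-\Theta_tf)$ reduces this to the case $\Theta_t=0$, $\Sigma_t=I$. Write $\tilde\Sigma=M+E$, where $e_1(M,I)\le x$ and $\operatorname{rank}E<i$. Then $\|\beta(M)\|_{op}\le(e^x-1)e^x\le5x$. Also,
$$\beta(\tilde\Sigma)-\beta(M)=(E_{21}-\beta(M)E_{11})\tilde\Sigma_{11}^{-1}$$
has rank less than $i$. This proves (6).

Given the data, the $k$ current rows are independent and Gaussian, with precision matrices at most $p\delta^{-2}I+\sum_{t-n<s\le t}F_sF_s^\top$. With probability at least $0.9$, this is at most $\sigma^{-2}I$, where $\sigma^{-2}=C(n+p\delta^{-2})$. On that event, the corresponding rows of $\Theta_t-\beta(\tilde\Sigma)$ are conditionally distributed as $\Xi=\sigma\Gamma+\Xi_0$. Here $\Gamma$ is a standard Gaussian $k\times p'$ matrix independent of $\Xi_0$.

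Let $\Delta_i$ be the distance from row $i$ of $\Xi$ to the span of the other rows. Given those rows and $\Xi_0$, the variable $\Delta_i^2/\sigma^2$ is noncentral chi-squared with at least $p'-k+1$ degrees of freedom. Hence
$$\mathbb E\Delta_i^{-2}\le\frac{1}{\sigma^2(p'-k-1)}\le\frac4{\sigma^2p}.$$
Computing the trace of $(\Xi\Xi^\top)^{-1}$ gives $\sum_is_i(\Xi)^{-2}=\sum_i\Delta_i^{-2}$, the negative second moment identity of Tao and Vu (2010). By Markov's inequality, $s_{\lceil k/2\rceil}(\Xi)^2\ge\sigma^2p/80$ with conditional probability at least $0.9$. Adding the remaining rows cannot decrease singular values, so (6) completes the proof. □

**Proof of Theorem 3.2.** Here $d\le2p$, and the normalised risk never exceeds 1. For the upper bounds, take $A_t=\Sigma_t$ in Theorem 3.1. For $\mathcal C_0(R)$, choose $\delta^2=1\wedge\{(p+R)/T\}$. For $\mathcal C_q(\Omega)$, use $\log(1+x)\le x^q/q$ and choose $\delta^2=1\wedge\max\{p/T,(\Omega/T)^{2/(2+q)}\}$.

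For the lower bound over $\mathcal C_0(R)$, use the prior above with $\delta=1$. Redraw all rows every $\Lambda=\lceil T/(\lfloor R/p\rfloor+1)\rceil$ days. There are at most $R/p$ breaks, so every such path is in the class. By Lemma A.5 with $k=a$, the expected loss on the $n$th day of a regime is at least $cp\min(1,p/n)$. The normalised Bayes risk is therefore at least
$$\frac c\Lambda\sum_{n\le\Lambda}\min(1,p/n)\ge c\,\psi(p/\Lambda)\ge c\,\psi\Big(\frac{p+R}T\Big).$$
The case $R=0$ also gives the term $\psi(p/T)$ for $\mathcal C_q(\Omega)$.

For the other term, let $\Omega>0$ and $\delta^{2+q}=1\wedge\{\Omega/(10T)\}$. Redraw all rows every $\lceil p/\delta^2\rceil$ days. Consider a break from $\Theta$ to $\Theta'$. Each singular value $s$ of $\Theta-\Theta'$ produces two log-eigenvalues $\pm x$ with $2\cosh x=2+s^2$, so that $|x|\le s$. All other log-eigenvalues vanish. Thus
$$\mathbb E\sum_ke_k^2\le2\,\mathbb E\|\Theta-\Theta'\|_F^2\le p\delta^2,$$
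and Jensen's inequality gives $\mathbb E\sum_ke_k^q\le p\delta^q$.

There are at most $T\delta^2/p$ breaks. By Markov's inequality, the path lies in $\mathcal C_q(\Omega)$ with probability at least $0.9$. By Lemma A.5, for each $t$ there is probability at least $0.7$ that the path is in the class and the loss on day $t$ is at least $cp\delta^2$. Summing over $t$ gives the bound $c\delta^2$. □

**Proof of Theorem 3.3.** For $I_j(t)=(u,u+m_j]$, let $r_j=r_j(t)$ be the least codimension of a subspace $V$ satisfying (1) with $x=\varepsilon_j/10$ and $n=t-u-1$. This subspace is non-random. In coordinates on $V$ in which $\Sigma_t|_V=I$, inequality (3) gives
$$\|S_j|_V-I\|_{op}\le\eta_j+e^{2\eta_j}-1$$
with probability at least $1-T^{-3}$. Then $e_1(S_j|_V,\Sigma_t|_V)\le\varepsilon_j$. By Lemma A.1(ii) and a union bound, with probability at least $1-T^{-1}$,
$$N(S_j,\Sigma_t;\varepsilon_j)\le4r_j(t)\qquad\text{for all }t\text{ and }j. \tag{7}$$

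If $k\le r_j$, then $b_k(t)\ge c\varepsilon_j$. Indeed, windows $n\ge t-u-1$ have $\omega_k(t,n)>\varepsilon_j/10$, and shorter windows have $d/n\ge d/(2m_j)\ge c\varepsilon_j^2$. Also $b_k(t)\ge c\varepsilon_J$ for every $k$, because $t\le2m_J$. So (5) and (7) give, for all $l\le p$,
$$\sum_{k\le l}\{e_k(\hat\Sigma_t,\Sigma_t)\wedge1\}\le C\sum_{k\le l}\Big(\varepsilon_J+\sum_{j:\,r_j\ge k}\varepsilon_j\Big)\le C\sum_{k\le l}b_k(t).$$
The same conclusion is immediate for $t\le m_0$, when $b_k(t)\ge c$. By the Ky Fan dominance theorem (Bhatia, 1997, Chapter IV), inequalities between all partial sums of two nonincreasing nonnegative vectors imply the same inequality for every symmetric norm. This proves (a).

The upper bound in (b) follows from (a). The exceptional event is negligible because $1\wedge(p/n_k)^{1/2}\ge T^{-1}$.

For the lower bound, take $\delta=1$ in the prior, and redraw row $k$ once, on day $T-n_k$, for each $k\le a$. For any $k\le p$, deleting the coordinates corresponding to the first $\min(k-1,a)$ rows leaves a covariance matrix which is constant from day $T-n_k$ onwards. So the path is in the class.

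Put $y_k=1\wedge(p/n_k)^{1/2}$ and $z_k=\mathbb E\{e_k(\tilde\Sigma,\Sigma_T)\wedge1\}$. Lemma A.5, applied to the first $k$ rows with $n=n_k+1$, gives $z_{\lceil k/2\rceil}\ge cy_k$ for $k\le a$. For every $k\le p$ we have $\lceil k/8\rceil\le a$, so
$$z_{\lceil k/16\rceil}\ge cy_{\lceil k/8\rceil}\ge cy_k .$$
Repeating each coordinate of a vector at most 16 times multiplies a symmetric norm by at most 16. Hence $c\|y\|\le16\|z\|$, and Jensen's inequality completes the proof. □

**Proof of Theorem 3.4.** (a) It suffices to prove, for each $(t,j)$, that $N(P_j,\Sigma_t;\varepsilon_j)\le4r_j(t)$ with probability at least $1-T^{-3}$. This gives (7) for the new pilots, which is all that the upper bounds in Theorem 3.3 require. Moreover, Lemma A.3 bounds $r_j(t)$ by the sum over jumps in Lemma A.4 with $A_s=\Sigma_s$. So that lemma, and hence Theorem 3.1, hold with $A_s=\Sigma_s$.

We use the uniform median-of-means argument of Depersin (2020). Let $V$ be the subspace defining $r_j$. For non-zero $v\in V$, call a group *bad* if its average of $(v^\top X_s)^2/v^\top\Sigma_tv$ lies outside $[e^{-\varepsilon_j/2},e^{\varepsilon_j/2}]$. The mean of this average is within a factor $e^{\varepsilon_j/10}$ of 1, and its variance is at most $2\kappa G/m_j\le2\varepsilon_j^2/C_1$. By Chebyshev's inequality, each group is bad with probability at most $1/8$.

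The set of bad groups is determined by the signs of $2G$ quadratic polynomials in at most $p$ variables. By the bound of Warren (1968), it takes at most $(CG/p)^p$ values as $v$ varies. Symmetrisation and the maximal inequality for finitely many Rademacher sums show that the expected supremum, over $v$, of the centred proportion of bad groups is at most
$$C\{(p/G)\log(CG/p)\}^{1/2}\le1/8$$
for large $C_1$. By the bounded differences inequality, with probability at least $1-e^{-G/32}\ge1-T^{-3}$, at most $3/8$ of the groups are bad for every $v\in V\setminus\{0\}$.

On this event, $\Sigma_t$ satisfies the inequalities defining the pilot on $V$. So $P_j$ satisfies them on a subspace $W$ of codimension at most $r_j$. On $V\cap W$, the forms $P_j$ and $\Sigma_t$ agree up to a factor $e^{\varepsilon_j}$, and Lemma A.1(ii) applies.

(b) Now let $r_j$ be the least number of assets whose deletion makes $\Sigma_{u+1},\dots,\Sigma_t$ equal. Let $V$ be the remaining coordinate subspace, and put $\tau=\gamma\varepsilon_j/(4c_0)$. Apply (3) to pairs of coordinates. For large $C_0$, with probability at least $1-T^{-3}$, all entries of $(S_j-\Sigma_t)|_V$ are at most $\tau/2$ in modulus.

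On this event, the thresholded matrix $\bar S$ preserves the zeros of $\Sigma_t|_V$ and has error at most $3\tau/2$ in the other entries. Bounding the operator norm by the largest absolute row sum gives $\|(\bar S-\Sigma_t)|_V\|_{op}\le\gamma\varepsilon_j/2$. In particular, $\bar S$ has at most $r_j$ eigenvalues below $\gamma/2$, so $\operatorname{rank}(P_j-\bar S)\le r_j$.

On $V\cap\ker(P_j-\bar S)$, the forms $P_j$ and $\Sigma_t$ agree up to a factor $e^{\varepsilon_j}$. This gives (7) for $P_j$. Finally, $k\le r_j$ implies $n_k(t)<2m_j$, and hence $b_k(t)\ge c\varepsilon_j$. The proof of Theorem 3.3(a) now applies unchanged. □

**Proof of Proposition 4.1.** Work on the event (7). The days $m_j+1$ contribute at most $Cp\log(e+T/p)$ to the total rank. On all other days $t>m_0$, both $J$ and $S_J$ are unchanged, and
$$\hat\Sigma_t=S_J+\sum_{j<J}(B_j-B_{j+1}).$$
The $j$th summand is constant on each period $(lm_j,(l+1)m_j]$. Evaluate it on the first day $t$ of that period. By Lemma A.2, its rank is at most $4\{r_j(t)+r_{j+1}(t)\}$.

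Both $r_j(t)$ and $r_{j+1}(t)$ are bounded by the total rank of the breaks in $(t-4m_j,t]$, as is seen by intersecting the kernels of those breaks. Each break is counted for at most four periods. The rank of the summand is also at most $p$. Hence revisions at level $j$ have total rank at most
$$C\min(R,pT/m_j)\le C\min(R,2^{-j}T).$$
Summing over $j$ gives at most $CR\log(e+T/R)$, read as 0 if $R=0$. The stated bound follows because $x\log(e+T/x)$ is increasing in $x$. If $R=0$, all the summands vanish and $\hat\Sigma_t=S_J$ for $t>m_0$. □
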